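# An Auxiliary-Distribution Analysis of the Impact of Message Similarity on Privacy Amplification by Shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shuffle model, each of $n$ users releases a randomized message, and a random permutation conceals who sent it. The resulting privacy depends on how similar the message distributions of different inputs are. For $(\varepsilon_0,\delta_0)$-locally private randomizers, existing general guarantees contain an additive term of order $n\delta_0$ and are vacuous once $\delta_0\ge 1/n$. In this paper, we replace this term by $(1+o(1))\delta_0$, which is optimal, while keeping the optimal order of the privacy loss. The randomizers may be chosen adaptively. The same bound gives the exact first-order effect of shuffling when similarity is measured by the Kullback-Leibler (KL) or Jensen-Shannon (JS) divergence. It also gives the exact leading constant of the privacy loss for every family of randomizers with bounded Rényi divergences. We evaluate this constant for pure local privacy and for the Gaussian mechanism in any dimension.

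## I. Introduction

A local randomizer protects a user by making the distribution of the user's message similar for all inputs. A shuffler adds protection by mixing this message with those of other users. Existing analyses mostly quantify the gain by finding many users whose messages, with some probability, follow one common distribution. Pure local differential privacy guarantees such a common component. Weaker notions of similarity do not, and restoring it by modifying every user's distribution incurs an error $n$ times. This leads to the question: *If the message distributions are similar only pairwise and only approximately, how much privacy does shuffling provide?*

We answer it with a method resembling one that Jose and Simeone [1] developed for meta-learning, and we adapt their measures of task relatedness. They compare a test task with each training task separately, so that dissimilarity enters their bound as an average over tasks and not as a sum. They also make each comparison through an auxiliary distribution, whose choice as the midpoint of two task distributions keeps density ratios bounded without a common support. These two steps build on [2] and [3], respectively. In our setting, the inputs play the role of tasks, and the protected user plays the role of the test task.

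### A. Related Work

Amplification by shuffling was established in [4], [5]. The privacy blanket of Balle et al. [6] uses the pointwise minimum of all message densities as the common component. The clone method of Feldman, McMillan and Talwar [7] uses the two message distributions of the protected user. For $(\varepsilon_0,\delta_0)$-private randomizers, it improves on [8] and gives the parameters

$$\Big(O\big((1-e^{-\varepsilon_0})\sqrt{e^{\varepsilon_0}\log(1/\delta)/n}\big),\ \ \delta+O(n\delta_0)\Big)\tag{1}$$

when $n$ exceeds a constant multiple of $e^{\varepsilon_0}\log(1/\delta)$. To our knowledge, no general bound avoids the factor $n$ in the second parameter. A smaller constant in the first parameter was obtained in [9], but after an erratum it is proved there only for a restricted class of randomizers.

For the Gaussian mechanism, Liew and Takahashi [10] analyze a pair of data sets in which all unprotected users hold the same input. This gives a lower bound on the privacy loss, and the difficulty of a matching upper bound is discussed in [11]. Takagi and Liew [12] derive asymptotic upper bounds from the blanket and lower bounds from such homogeneous data sets. The two agree only under a structural condition on the randomizer. Gaussian limits for finite alphabets are studied in [13]. Han and Niles-Weed [14] obtain total variation bounds of order $n^{-1/2}$ for non-adaptive shuffling under $\chi^2$ conditions.

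Our proof borrows the reduction from a shuffle to a swap from [4], the mixture decomposition from [7], and the representation of the privacy profile by the positive part of a sum from [6]. The new point is that one approximate clone suffices, so the other users' distributions need no approximation.

### B. Main Contributions

We prove a non-asymptotic bound on the privacy of adaptive shuffled protocols (Theorem III.1), which has three consequences.

1. The factor $n$ in (1) can be removed (Corollary III.2).
2. If pairwise KL divergences are at most $\kappa$, the worst-case distinguishing advantage after shuffling is $(1+o(1))\kappa/\log n$. Under a JS constraint, it converges to an explicit positive limit (Corollaries III.3 and III.4).
3. If the Rényi divergences of all orders are bounded, homogeneous data sets are the worst case to first order. This determines the leading constant of the privacy loss (Theorem III.5).

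The exact constants are asymptotic in $n$. We do not identify the worst data set for finite $n$, and we do not optimize the numerical constants in the non-asymptotic bounds.

## II. Problem Definition

In this section, we define the protocol, its privacy, and the measures of similarity. Logarithms are natural, and message spaces are standard Borel.

### A. Local Randomizer and Shuffler

A *local randomizer* is a family $(P_x)_{x\in\mathcal X}$ of message distributions indexed by the input. A *shuffled protocol* acts on a data set $(x_1,\dots,x_n)$ with $n\ge2$. It first draws a uniform permutation $\pi$ of $\{1,\dots,n\}$. In round $t$, it selects a local randomizer as a measurable function of the history $(Z_1,\dots,Z_{t-1})$ and applies it to $x_{\pi(t)}$ to produce $Z_t$. It releases the transcript $(Z_1,\dots,Z_n)$.

This is the model of [4], [7]. When one randomizer is used throughout, it is equivalent to randomizing first and shuffling afterwards.

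### B. Privacy Profile

For $\varepsilon\ge0$, define the jointly convex divergence

$$H_\varepsilon(\mu\|\nu)=\sup_E\{\mu(E)-e^\varepsilon\nu(E)\}=\int(d\mu-e^\varepsilon d\nu)_+ .$$

The *privacy profile* $\delta_n(\varepsilon)$ is the supremum of $H_\varepsilon$ between the transcript laws of two data sets that differ in one entry. The protocol is $(\varepsilon,\delta)$-differentially private exactly when $\delta_n(\varepsilon)\le\delta$. Its *advantage* is the total variation distance $\delta_n(0)$, which satisfies

$$\delta_n(0)\le\delta_n(\varepsilon)+e^\varepsilon-1.\tag{2}$$

### C. Measures of Relatedness

**Definition II.1.** A local randomizer is *$(\varepsilon_0,\delta_0)$-private* if $H_{\varepsilon_0}(P_x\|P_{x'})\le\delta_0$ for all $x,x'$. It is *$\kappa$-KL related* if $D_{\rm KL}(P_x\|P_{x'})\le\kappa$ for all $x,x'$. It is *$\kappa$-JS related* if the same holds for

$$D_{\rm JS}(P\|Q)=\tfrac12D_{\rm KL}\big(P\|\tfrac{P+Q}2\big)+\tfrac12D_{\rm KL}\big(Q\|\tfrac{P+Q}2\big).$$

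The last two notions are the uniform versions of task relatedness in [1]. Let $J(u)=D_{\rm JS}({\rm Ber}(u)\|{\rm Ber}(0))$. This function is strictly increasing, and $J(u)\sim\frac{u}{2}\log2$ as $u\to0$.

**Lemma II.1.**

(a) A $\kappa$-KL related randomizer is $(\log\lambda,\ \kappa/(\log\lambda-1))$-private for every $\lambda>e$.

(b) For $0<u<u'<1$, there is a $\lambda$ such that every $J(u)$-JS related randomizer is $(\log\lambda,u')$-private.

*Proof:* (a) The KL divergence is the integral of the nonnegative function $p\log(p/q)-p+q$. On $\{p>\lambda q\}$, this function is at least $p(\log\lambda-1)$.

(b) By continuity, choose $\lambda>1/u'$ with $D_{\rm JS}({\rm Ber}(u')\|{\rm Ber}(1/\lambda))>J(u)$. If $P(E)-\lambda Q(E)>u'$, then $P(E)>u'$ and $Q(E)<1/\lambda$. The binary JS divergence increases as its arguments move apart, so data processing gives $D_{\rm JS}(P\|Q)>J(u)$. ∎

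**Example II.1.** Let $P_x=\mathcal N(x,\sigma^2I_d)$, with $x$ in the unit ball of $\mathbb R^d$. This randomizer is $(2/\sigma^2)$-KL related in every dimension. Its blanket has mass $\mathbb E\exp(-\|G\|/\sigma-1/(2\sigma^2))$, where $G\sim\mathcal N(0,I_d)$, and this tends to zero as $d\to\infty$. Pairwise similarity therefore does not ensure a substantial common component.

## III. Main Results

In this section, we bound the privacy profile of an arbitrary shuffled protocol. We assume that any user's message distribution covers all but a fraction $\gamma$ of the protected user's distribution. The uncovered part may differ from one user to another.

**Assumption III.1.** There are constants $\gamma\in[0,1/2]$, $\lambda\ge1$, $\beta\in(0,1]$ and $v\ge0$ with the following property. Take any round, history, and inputs $x^0,x^1,x$, and let $P_0,P_1,Q$ be the corresponding message distributions. Then there are $[0,\lambda]$-valued functions $w_0,w_1$, jointly measurable in the history and the message, such that

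(a) $w_bQ\le P_b$ as measures and $\mathbb E_Q[w_b]=1-\gamma$, for $b=0,1$;

(b) $\mathbb E_Q[(w_0-w_1)^2]\le v$ and $|w_0-w_1|\le\beta\max\{w_0,w_1\}$.

The last inequality always holds with $\beta=1$. Since it implies $(w_0-w_1)^2\le\beta^2\lambda(w_0+w_1)$, one can always take $v=2\beta^2\lambda$. In all applications below, $w_0$ and $w_1$ are explicit functions of the densities, so measurability is automatic.

### A. Bound on the Privacy Profile

**Theorem III.1.** Under Assumption III.1, for every $\varepsilon\in(0,1]$ and $\eta\in(0,1)$,

$$\delta_n(\varepsilon)\le\gamma+\frac{V}{n\varepsilon}\left[\frac\gamma\eta+\exp\Big(-(1-\eta)\frac{n\varepsilon^2}{2V}\Big)\right],\tag{3}$$

where

$$V=\Big(\frac{\sqrt v+\varepsilon\sqrt\lambda}{1-\gamma}\Big)^2+40\beta\lambda\varepsilon.\tag{4}$$

*Proof:* See Appendix A. ∎

The proof writes the transcript law as an average of $n$ laws, one for each position of the protected user. Each law is compared with the same auxiliary law, from which it differs in at most two rounds. Only the protected user's message is truncated, so the average loses mass $\gamma$ once. This is the first term in (3).

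The user displaced by the protected user is compared with the midpoint $(P_0+P_1)/2$. The term $\gamma/\eta$ accounts for the event that the displaced user's message rules out many possible senders. The exponential is the tail of a martingale with variance about $v$ per round.

### B. Bounds for Approximately Private, KL Related and JS Related Randomizers

**Corollary III.2.** Suppose that every randomizer used is $(\varepsilon_0,\delta_0)$-private. Let $\delta\in(0,1/2]$ and $n\ge256e^{\varepsilon_0}\log(1/\delta)$, and set

$$\varepsilon=16\sqrt{e^{\varepsilon_0}\log(1/\delta)/n},\qquad\varepsilon'=(1-e^{-\varepsilon_0})\varepsilon.$$

(a) If $\delta_0\le1/2$, then $\delta_n(\varepsilon)\le(1+\varepsilon)\delta_0+\delta$.

(b) If $\varepsilon_0>0$ and $\delta_0\le1/4$, then $\delta_n(\varepsilon')\le2(1+\varepsilon')\delta_0+\delta$.

*Proof:* Let $\lambda=e^{\varepsilon_0}$, and let $p_0,p_1,q$ be densities of $P_0,P_1,Q$ with respect to their sum. We set $w_b=0$ where $q=0$.

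For (a), the function $\min\{p_b,\lambda q\}$ has integral at least $1-\delta_0$. Scale it down to integral $1-\delta_0$ and divide by $q$ to obtain $w_b$. Assumption III.1 then holds with $\gamma=\delta_0$ and $\beta=1$.

For (b), let $f_b=\min\{p_b,\lambda p_{1-b},\lambda q\}$. Each $f_b$ has integral at least $1-2\delta_0$, and $f_b\le\lambda f_{1-b}$. By symmetry, suppose $\int f_0\ge\int f_1$. Replace $f_0$ by $f_0-u(f_0-f_1)_+$, with $u\in[0,1]$ chosen to equalize the integrals. This preserves both ratio bounds. Scale both functions down to integral $1-2\delta_0$ and divide by $q$. Assumption III.1 then holds with $\gamma=2\delta_0$ and $\beta=1-1/\lambda$.

In both cases, apply Theorem III.1 at privacy level $\beta\varepsilon\le\beta$, with $v=2\beta^2\lambda$ and $\eta=1/2$. We have

$$V\le4(\sqrt2+1)^2\beta^2\lambda+40\beta^2\lambda\le64\beta^2\lambda,$$

so $n(\beta\varepsilon)^2/(4V)\ge\log(1/\delta)$. Hence

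$$\delta_n(\beta\varepsilon)\le\gamma+\frac{\beta\varepsilon(2\gamma+\delta)}{4\log(1/\delta)}\le(1+\beta\varepsilon)\gamma+\delta.\qquad∎$$

Part (b) is (1) with $O(n\delta_0)$ replaced by at most $4\delta_0$. The leading coefficient of $\delta_0$ in (a) is optimal. To see this, let the randomizer reveal its input with probability $\delta_0$ and otherwise output an erasure symbol. If no other user holds $x^0$, the event that $x^0$ is revealed gives $\delta_n(\varepsilon)\ge\delta_0$ for all $n$ and $\varepsilon$.

The next two corollaries use values of $\delta_0$ far above $1/n$, where (1) gives no information.

**Corollary III.3.** For fixed $\kappa>0$, the supremum of $\delta_n(0)$ over shuffled protocols with $\kappa$-KL related randomizers is

$$(1+o(1))\,\frac{\kappa}{\log n}.$$

*Proof:* Apply Lemma II.1(a) with $\lambda=n/(\log n)^4$, and then Corollary III.2(a) with $\delta=(\log n)^{-2}$. Here $\delta_0=(1+o(1))\kappa/\log n$ and $\varepsilon=o(1/\log n)$, so (2) gives the upper bound.

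For the lower bound, let $u=\kappa/\log n$, and use the two message distributions ${\rm Ber}(u)$ and ${\rm Ber}(u/n)$. Their KL divergences in the two directions are at most $u\log n$ and $-\log(1-u)$, hence at most $\kappa$ for large $n$. Let all unprotected users have distribution ${\rm Ber}(u/n)$. Changing the protected input changes the probability of the all-zero transcript by $(u-u/n)(1-u/n)^{n-1}=(1-o(1))u$. ∎

**Corollary III.4.** For fixed $u\in(0,1/2)$, the supremum of $\delta_n(0)$ over shuffled protocols with $J(u)$-JS related randomizers converges to $u$.

*Proof:* Fix $u'\in(u,1/2)$. Lemma II.1(b), Corollary III.2(a) with $\delta=1/n$, and (2) bound the limit superior by $u'$. Now let $u'\downarrow u$. For the lower bound, use ${\rm Ber}(u)$ and ${\rm Ber}(0)$, with ${\rm Ber}(0)$ for all unprotected users. ∎

For small $\kappa$, a single $\kappa$-JS related message can give an advantage of order $\sqrt\kappa$. Shuffling lowers the worst case to about $2\kappa/\log2$, and no further.

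### C. Exact Leading Constant of the Privacy Loss

Let $\mathcal P$ be a family of local randomizers, each consisting of mutually absolutely continuous distributions. Define

$$m_r=\sup\ \mathbb E_{P_x}\Big[\Big(\frac{dP_{x'}}{dP_x}\Big)^r\Big],\qquad v^*=\sup\int\frac{(dP_{x^0}-dP_{x^1})^2}{dP_x},\tag{5}$$

where the suprema run over the randomizers in $\mathcal P$ and over all inputs. Let $\varepsilon_n(\delta)$ be the infimum of those $\varepsilon$ for which every shuffled protocol with randomizers in $\mathcal P$ is $(\varepsilon,\delta)$-differentially private.

**Theorem III.5.** Suppose that $v^*>0$ and that $m_r<\infty$ for every $r>1$. Then, for every fixed $k>1/2$,

$$\varepsilon_n(n^{-k})=(1+o(1))\sqrt{\frac{(2k-1)\,v^*\log n}{n}}.\tag{6}$$

The lower bound already holds for non-adaptive protocols in which all unprotected users hold the same input.

*Proof:* See Appendix B. ∎

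The family may consist of a single randomizer. The denominator in (5) is the distribution of an actual input, whereas a blanket analysis uses the minimum over all inputs. Theorem III.5 shows that any first-order gap between the resulting bounds is slack in the blanket analysis.

## IV. Examples

We now evaluate (6) for two standard families.

### A. Pure Local Privacy

Let $\mathcal P$ contain all $(\varepsilon_0,0)$-private randomizers on at least three inputs, and put $\lambda=e^{\varepsilon_0}>1$. Then $m_r\le\lambda^r$, and we claim that

$$v^*=(\lambda-1)^2\max\Big\{\frac1\lambda,\ \frac2{\lambda+2}\Big\}.\tag{7}$$

At almost every message, the vector $(p_0,p_1,q)$ is a multiple of a point of $[1,\lambda]^3$. On this cube,

$$\frac{(p_0-p_1)^2}{q}\le\begin{cases}\dfrac{(\lambda-1)^2}{\lambda}\,(p_0+p_1-q),&\lambda\le2,\\[3mm]\dfrac{\lambda-1}{\lambda+2}\,(\lambda p_0+\lambda p_1-2q),&\lambda\ge2.\end{cases}$$

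The left side is convex, so it suffices to check the vertices, up to exchanging $p_0$ and $p_1$.

- At vertices with $p_0=p_1$, the right side is nonnegative.
- At $(\lambda,1,1)$, equality holds.
- At $(\lambda,1,\lambda)$, the first case is an equality and the second reduces to $\lambda^2\ge\lambda+2$.

Both sides are homogeneous of degree one, so integration gives the upper bound in (7). Binary randomized response with $x=x^1$ attains the first value in the maximum. Ternary randomized response with three distinct inputs attains the second.

To first order, the worst adaptive protocol is therefore binary randomized response when $\varepsilon_0\le\log2$, and ternary randomized response when $\varepsilon_0\ge\log2$. For fixed $\varepsilon_0$ and $\delta=n^{-k}$, (7) also confirms that the order of $\varepsilon'$ in Corollary III.2(b) is optimal.

### B. Gaussian Mechanism

Consider Example II.1, where the mean may be any adaptively chosen function of the input with values in the unit ball. Here $m_r=\exp(2r(r-1)/\sigma^2)$.

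The integral defining $v^*$ is convex in the mean $x$, because the reciprocal of a Gaussian density is convex in its mean. We may therefore take $\|x\|=1$. The functions $L_a=dP_a/dP_x$ have inner products $\langle L_a,L_{a'}\rangle=\exp(\langle a-x,a'-x\rangle/\sigma^2)$ in $L^2(P_x)$. For $\|a\|\le1$, it follows that

$$\langle L_a-L_x,\ L_a-L_{-x}\rangle=e^{\|a-x\|^2/\sigma^2}-e^{(2-2\langle a,x\rangle)/\sigma^2}\le0.$$

Thus every $L_a$ lies in the ball that has the segment from $L_x$ to $L_{-x}$ as a diameter. Consequently $v^*=\|L_x-L_{-x}\|^2=e^{4/\sigma^2}-1$, and

$$\varepsilon_n(n^{-k})=(1+o(1))\sqrt{\frac{(2k-1)(e^{4/\sigma^2}-1)\log n}{n}}.$$

The convergence is uniform in $d$. Indeed, the upper bound in Appendix B depends only on $k$, $v^*$ and the $m_r$, while the lower bound depends only on the law of $L_{-x}$ under $P_x$.

## References

[1] S. T. Jose and O. Simeone, "An information-theoretic analysis of the impact of task similarity on meta-learning," arXiv:2101.08390, 2021.

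[2] Y. Bu, S. Zou, and V. V. Veeravalli, "Tightening mutual information-based bounds on generalization error," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[3] G. Aminian, L. Toni, and M. R. D. Rodrigues, "Jensen-Shannon information based characterization of the generalization error of learning algorithms," *ITW*, 2020.

[4] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, "Amplification by shuffling: From local to central differential privacy via anonymity," *SODA*, 2019.

[5] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev, "Distributed differential privacy via shuffling," *EUROCRYPT*, 2019.

[6] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," *CRYPTO*, 2019.

[7] V. Feldman, A. McMillan, and K. Talwar, "Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling," *FOCS*, 2021.

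[8] B. Balle, P. Kairouz, H. B. McMahan, O. Thakkar, and A. Thakurta, "Privacy amplification via random check-ins," *NeurIPS*, 2020.

[9] V. Feldman, A. McMillan, and K. Talwar, "Stronger privacy amplification by shuffling for Rényi and approximate differential privacy," *SODA*, 2023; erratum in the arXiv version.

[10] S. P. Liew and T. Takahashi, "Shuffle Gaussian mechanism for differential privacy," arXiv preprint, 2022.

[11] A. Koskela, M. Heikkilä, and A. Honkela, "Numerical accounting in the shuffle model of differential privacy," *Trans. Mach. Learn. Res.*, 2023.

[12] S. Takagi and S. P. Liew, "Analysis of shuffling beyond pure local differential privacy," arXiv preprint, 2026.

[13] A. Shvets, "Universal shuffle asymptotics: Sharp privacy analysis in the Gaussian regime," arXiv preprint, 2026.

[14] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv preprint, 2024.

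[15] A. de Acosta, "A new proof of the Hartman-Wintner law of the iterated logarithm," *Ann. Probab.*, 1983.

## Appendix A: Proof of Theorem III.1

Fix two neighboring data sets. Without loss of generality, user 1 holds $x^b$ for $b\in\{0,1\}$, and each user $j\ge2$ holds $x_j$. Write $P_b$ and $Q_j$ for their message distributions, $w_{b,j}$ for the functions in Assumption III.1, and $M=(P_0+P_1)/2$. All of these depend on the round and the history, which we suppress.

A transcript law is specified by one kernel per round, and we use two standard facts about such laws. Replacing one kernel by a smaller kernel of constant mass $1-\gamma$ gives a smaller measure of mass $1-\gamma$. Under absolute continuity in each round, the density of one law with respect to another is the product of the densities of their kernels.

**Lemma A.1.** Let $\mu_0$ and $\mu_1$ use $P_0$ and $P_1$, respectively, in one fixed round, and the same kernels as each other in all other rounds. Then $H_\varepsilon(\mu_0\|\mu_1)\le\gamma+\beta$. If $2\beta<\varepsilon\le1$, then $H_\varepsilon(\mu_0\|\mu_1)\le\gamma$.

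*Proof:* Obtain $\mu_b'$ from $\mu_b$ by replacing $P_b$ with $w_{b,2}Q_2$. Then $\mu_0(E)\le\gamma+\mu_0'(E)$ for every event $E$, and $\mu_1\ge\mu_1'\ge(1-\beta)\mu_0'$. Hence

$$H_\varepsilon(\mu_0\|\mu_1)\le\gamma+\big(1-e^\varepsilon(1-\beta)\big)_+\le\gamma+\beta.$$

If $2\beta<\varepsilon\le1$, then $e^\varepsilon(1-\beta)\ge(1+2\beta)(1-\beta)\ge1$. ∎

When $\varepsilon>2\beta$, the theorem follows from Lemma A.1 by conditioning on $\pi$ and using joint convexity. From now on, assume $\varepsilon\le2\beta$ and set

$$\theta=\frac\varepsilon V,\qquad c=\frac1{4\lambda},\qquad\Psi=e^{-(1-\eta)n\theta\varepsilon/2}.$$

By (4),

$$\theta\beta\le\frac1{40\lambda}=\frac c{10}.\tag{8}$$

**Selecting one clone.** For $j\ge2$, define

$$C_j=\frac{(w_{0,j}+w_{1,j})Q_j}{2(1-\gamma)},\qquad D_j=\frac{Q_j-cC_j}{1-c}.$$

Since $C_j\le2\lambda Q_j$, both are probability kernels, and

$$C_j\le\frac M{1-\gamma},\qquad D_j\ge\frac{Q_j}2.\tag{9}$$

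Toss an infinite sequence of independent coins with success probability $c$, independently of $\pi$. A user $j\ge2$ who acts in round $t$ draws from $C_j$ if coin $t$ succeeds, and from $D_j$ otherwise. User 1 ignores the coin. This leaves the transcript law unchanged.

Let $s$ be the index of the first success. Given $(\pi,s)$, a user $j\ge2$ draws from $D_j$ before round $s$, from $C_j$ in round $s$, and from $Q_j$ after round $s$.

**Relabeling.** Fix $s\le n$. Let $T=\pi^{-1}(1)$, and let $\rho$ be $\pi$ with the entries in positions $s$ and $T$ exchanged. The map $\pi\mapsto(\rho,T)$ is a bijection onto $\{\rho:\rho(s)=1\}\times\{1,\dots,n\}$. Hence $T$ is uniform given $(s,\rho)$. The conditional transcript law given $(s,\rho)$ is therefore

$$\mu_b=\frac1n\sum_{t=1}^n\mu_{b,t},$$

where $\mu_{b,t}$ is the law given also $T=t$.

**The auxiliary distribution.** Given $(s,\rho)$, let $R$ be the transcript law whose kernel in round $t$ is

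$$R_t=D_{\rho(t)}\ \ (t<s),\qquad R_s=M,\qquad R_t=Q_{\rho(t)}\ \ (t>s).$$

For $t\ne s$, the law $\mu_{b,t}$ differs from $R$ by using $P_b$ in round $t$ and $C_{\rho(t)}$ in round $s$. The law $\mu_{b,s}$ differs from $R$ only by using $P_b$ in round $s$.

Put $j(t)=\rho(t)$ for $t\ne s$, and $j(s)=2$. Define

$$W_{b,t}=\frac{d(w_{b,j(t)}Q_{j(t)})}{dR_t}(Z_t),\qquad A_t=\frac{dC_{\rho(t)}}{dM}(Z_s)\ \ (t\ne s),\qquad A_s=1.$$

Here $W_{b,t}$ uses the kernels of round $t$, and $A_t$ uses those of round $s$. Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$. By Assumption III.1 and (9), the following hold under $R$.

(i) We have $0\le W_{b,t}\le2\lambda$, $\ W_{b,s}\le2$, and $\mathbb E_R[W_{b,t}|\mathcal F_{t-1}]=1-\gamma$.

(ii) The variable $\xi_t=W_{0,t}-(1+\varepsilon)W_{1,t}$ satisfies $\xi_t\le\beta W_{0,t}$.

(iii) For $t>s$, we have $W_{b,t}=w_{b,\rho(t)}(Z_t)\le\lambda$. Therefore

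$$\xi_t\le\beta\lambda,\qquad\mathbb E_R[\xi_t|\mathcal F_{t-1}]=-\varepsilon(1-\gamma),\qquad\mathbb E_R[\xi_t^2|\mathcal F_{t-1}]\le(\sqrt v+\varepsilon\sqrt\lambda)^2.$$

(iv) Every $A_t$ is $\mathcal F_s$-measurable and lies in $[0,2]$. For $t>s$, the variable $a_t=(1-\gamma)A_t$ lies in $[0,1]$ and satisfies $\mathbb E_R[a_t|\mathcal F_{s-1}]=1-\gamma$.

The theorem follows from the next conditional bound.

**Lemma A.2.** For every $s\le n$ and every $\rho$ with $\rho(s)=1$,

$$H_\varepsilon(\mu_0\|\mu_1)\le\gamma+\frac1n\left[\frac\gamma\eta\Big(2\beta(s+1)+\frac1{e\theta}\Big)+\frac{e^{cs/2}\Psi}{e\theta}\right].$$

Its proof uses two exponential inequalities, which we prove at the end of this appendix. Define

$$X=2\beta\sum_{t\le s}W_{0,t},\qquad Y=\sum_{t>s}A_t\xi_t,\qquad a=\sum_{t>s}a_t.$$

**Lemma A.3.** We have $\mathbb E_R[e^{\theta X}]\le e^{4\theta\beta s}$ and $\mathbb E_R[e^{\theta Y}|\mathcal F_s]\le e^{-\theta\varepsilon a/2}$.

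*Proof of Lemma A.2:* In $\mu_{b,t}$, replace $P_b$ by $w_{b,j(t)}Q_{j(t)}$. The resulting measure is at most $\mu_{b,t}$, has mass $1-\gamma$, and has density $A_tW_{b,t}$ with respect to $R$. Averaging over $t$, and then using (ii) and (iv), gives

$$H_\varepsilon(\mu_0\|\mu_1)\le\gamma+\frac1n\mathbb E_R\Big(\sum_{t=1}^nA_t(W_{0,t}-e^\varepsilon W_{1,t})\Big)_+\le\gamma+\frac1n\mathbb E_R(X+Y)_+ .\tag{10}$$

Let $E=\{a<(1-\eta)(n-s)\}$, which belongs to $\mathcal F_s$ and is empty when $s=n$. Markov's inequality for $\sum_{t>s}(1-a_t)$ gives

$$R(E|\mathcal F_{s-1})\le\gamma/\eta.\tag{11}$$

We use the inequality $y_+\le e^{\theta y}/(e\theta)$. By Lemma A.3 and (i),

$$\mathbb E_R[(X+Y)_+|\mathcal F_s]\le X+\frac1{e\theta}\le2\beta\Big(2+\sum_{t<s}W_{0,t}\Big)+\frac1{e\theta}.$$

The last expression is $\mathcal F_{s-1}$-measurable, so (11) and (i) yield

$$\mathbb E_R[(X+Y)_+\mathbf 1_E]\le\frac\gamma\eta\Big(2\beta(s+1)+\frac1{e\theta}\Big).\tag{12}$$

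On the complement of $E$, Lemma A.3 gives

$$\mathbb E_R[(X+Y)_+\mathbf 1_{E^c}]\le\frac{e^{4\theta\beta s}\,e^{-(1-\eta)(n-s)\theta\varepsilon/2}}{e\theta}\le\frac{e^{5\theta\beta s}\Psi}{e\theta}\le\frac{e^{cs/2}\Psi}{e\theta}.\tag{13}$$

The last two steps use $\varepsilon\le2\beta$ and (8). Substituting (12) and (13) into (10) proves the lemma. ∎

*Proof of Theorem III.1:* The conditioning variables have the same law under both data sets. By joint convexity, we may average the bound of Lemma A.2 on $\{s\le n\}$ and the bound $\gamma+\beta$ of Lemma A.1 on $\{s>n\}$. In the latter case we also condition on $\pi$.

The geometric variable $s$ has mean $4\lambda$. By (8),

$$\mathbb E[2\beta(s+1)]\le10\beta\lambda\le\frac1{4\theta},\qquad\mathbb E[e^{cs/2}]=\frac c{e^{-c/2}-1+c}\le2.$$

Using (8) again, together with $ye^{-y}\le1/e$ and $\theta\varepsilon\le2\theta\beta\le c$, we get

$$\beta\Pr(s>n)\le\frac{cn\,e^{-cn}}{10n\theta}\le\frac{e^{-cn/2}}{5en\theta}\le\frac\Psi{5en\theta}.$$

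The divergence between the two transcript laws is therefore at most

$$\gamma+\frac1{n\theta}\left[\Big(\frac14+\frac1e\Big)\frac\gamma\eta+\Big(\frac2e+\frac1{5e}\Big)\Psi\right].$$

Both numerical coefficients are below one. Substituting $\theta=\varepsilon/V$ gives (3). ∎

*Proof of Lemma A.3:* By (i) and (8), $0\le2\theta\beta W_{0,t}\le1/10$. Since $e^y\le1+2y$ on $[0,1]$,

$$\mathbb E_R[e^{2\theta\beta W_{0,t}}|\mathcal F_{t-1}]\le1+4\theta\beta.$$

Iterating over $t\le s$ proves the first inequality.

For the second, fix $t>s$ and let $y_0=2\theta\beta\lambda<1$. By (iii) and (iv), $\theta A_t\xi_t\le y_0$. For $y\le y_0$, Taylor's theorem and $e^{y_0}\le1/(1-y_0)$ give

$$e^y\le1+y+\frac{y^2}{2(1-y_0)}.$$

Let $V_0$ be the first summand in (4). Then $1-y_0=(V-2\beta\lambda\varepsilon)/V\ge V_0/V$. Since $A_t$ is $\mathcal F_{t-1}$-measurable, (iii) gives

$$\mathbb E_R[e^{\theta A_t\xi_t}|\mathcal F_{t-1}]\le1-\theta\varepsilon a_t+\frac{\theta^2a_t^2V_0}{2(1-y_0)}\le1-\theta\varepsilon a_t+\frac{\theta^2Va_t}2\le e^{-\theta\varepsilon a_t/2}.$$

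The $a_t$ are $\mathcal F_s$-measurable, so iterating from $t=n$ down to $t=s+1$ completes the proof. ∎

## Appendix B: Proof of Theorem III.5

**Upper bound.** Choose $r$ with $(r-1)/4>k$. Set $\lambda=n^{1/4}$ and $\gamma=m_r\lambda^{1-r}=o(n^{-k})$. For $L_b=dP_b/dQ$, we have

$$\mathbb E_Q(L_b-\lambda)_+\le\lambda^{1-r}\,\mathbb E_Q[L_b^r]\le\gamma.$$

Define

$$w_b=\frac{(1-\gamma)\min\{L_b,\lambda\}}{\mathbb E_Q\min\{L_b,\lambda\}}.$$

The factor multiplying $\min\{L_b,\lambda\}$ lies in $[1-\gamma,1]$, and truncation is 1-Lipschitz. For large $n$, Assumption III.1 therefore holds with $\beta=1$ and $\sqrt v=\sqrt{v^*}+2\gamma\lambda$.

Fix $\eta\in(0,1/2]$, and let $\varepsilon=(1+\eta)\sqrt{(2k-1)v^*\log n/n}$. Then $\gamma\lambda\to0$ and $\lambda\varepsilon\to0$, so $V\to v^*$ and $V/(n\varepsilon)=o(n^{-1/2})$. Since $(1-\eta)(1+\eta)^2>1$, the exponential in (3) is at most $n^{-(k-1/2)}$ for large $n$. Hence $\delta_n(\varepsilon)=o(n^{-k})$, uniformly over protocols. As $\eta$ is arbitrary, the upper bound in (6) follows.

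**Lower bound.** Fix a randomizer in $\mathcal P$ and inputs $x^0,x^1,x$ for which $v=\mathbb E_Q[(L_0-L_1)^2]>0$, where $Q=P_x$. Use this randomizer in every round, and give the input $x$ to all unprotected users. With respect to $Q^{\otimes n}$, the two transcript laws have densities $\frac1n\sum_tL_b(Z_t)$.

Fix $\alpha\in(0,2k-1)$, and let $\varepsilon=\sqrt{\alpha v\log n/n}$. Under $Q^{\otimes n}$, the variables

$$\zeta_t=(L_0-L_1)(Z_t)-(e^\varepsilon-1)(L_1(Z_t)-1)$$

are independent and centered. Moreover,

$$\delta_n(\varepsilon)\ge\frac1n\mathbb E\Big(\sum_t\zeta_t-n(e^\varepsilon-1)\Big)_+\ge\frac1{\sqrt n}\Pr\Big(\sum_t\zeta_t\ge y_n\sqrt{nv}\Big),\tag{14}$$

where $y_n=(n(e^\varepsilon-1)+\sqrt n)/\sqrt{nv}$ satisfies $y_n^2=(\alpha+o(1))\log n$.

We bound this probability by a standard blocking argument, as in [15]. Fix $B>0$, and divide the indices into $N=\lceil y_n^2/B^2\rceil$ blocks whose sizes differ by at most one. The block sizes tend to infinity. The second summand of $\zeta_t$ has variance $o(1)$, because $m_2<\infty$. By the central limit theorem, each block sum divided by $\sqrt{nv/N}$ converges in law to a standard Gaussian.

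Write $\bar\Phi$ for the standard Gaussian upper tail. For large $n$, each block sum exceeds $B\sqrt{nv/N}$ with probability at least $\bar\Phi(B)/2$. If all of them do, their total exceeds $B\sqrt{nvN}\ge y_n\sqrt{nv}$. By independence and (14),

$$\delta_n(\varepsilon)\ge n^{-1/2}\big(\bar\Phi(B)/2\big)^N=n^{-1/2-\alpha g(B)-o(1)},\qquad g(B)=\frac{\log(2/\bar\Phi(B))}{B^2}.$$

Since $g(B)\to1/2$ as $B\to\infty$, we can choose $B$ with $1/2+\alpha g(B)<k$. Then $\delta_n(\varepsilon)>n^{-k}$ for large $n$, and hence $\varepsilon_n(n^{-k})\ge\sqrt{\alpha v\log n/n}$. Taking $\alpha$ arbitrarily close to $2k-1$ and $v$ arbitrarily close to $v^*$ completes the proof. ∎
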